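# Dimension-Free Minimization of a Smooth Strongly Convex Function on a Proximally Smooth Set: the Exact Threshold and the Exact Error

Claude

*Autonomous unpublished manuscript*

We minimize a $\varkappa$-strongly convex function with globally $L$-Lipschitz gradient over a proximally smooth set. An algorithm may evaluate the function and its gradient, and may ask for a nearest point of the set, even where that point is not unique. Let the set have curvature at most $1/R$ and no bottleneck narrower than $D\le 2R$, let $m$ bound the gradient on the level set of a given feasible point, and put $\rho=\min\{R,D/\sqrt2\}$. If $m/\varkappa<\rho$, the level set may contain many local minimizers. We find all of them, and hence a global solution, at a geometric rate in any Hilbert space. If $m/\varkappa>\rho$ and $L>\varkappa$, we compute the exact limit $\Delta>0$ of the attainable accuracy. In $\mathbb R^n$ the error $\Delta+\varepsilon$ is reached with a number of calls polynomial in $1/\varepsilon$ and independent of $n$. Any fixed error below $\Delta$ requires, in the worst case, a number of calls exponential in $n$, even for randomized algorithms.

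*Keywords:* Hilbert space, proximally smooth set, strongly convex function, gradient projection algorithm, global optimization, oracle complexity

*2020 Mathematics Subject Classification:* Primary 90C26, 49J52; Secondary 90C60, 46C05, 41A65

## 1. Introduction and main notations

Let $A$ be a nonempty closed subset of a real Hilbert space $\mathcal H$. Our subject is the global solution of the problem

$$\min_{x\in A}f(x). \tag{1}$$

Throughout, $f$ is strongly convex with constant $\varkappa>0$, and $f'$ is Lipschitz continuous with constant $L$ on all of $\mathcal H$. Thus

$$\frac\varkappa2\|y-x\|^2\le f(y)-f(x)-(f'(x),y-x)\le\frac L2\|y-x\|^2. \tag{2}$$

Put $Q=L/\varkappa$ and let $c$ be the minimizer of $f$ on $\mathcal H$. We use the standard estimates $\varkappa\|x-c\|\le\|f'(x)\|\le L\|x-c\|$ and

$$\|x-tf'(x)-y+tf'(y)\|\le(1-t\varkappa)\|x-y\|,\qquad 0<t\le 1/L. \tag{3}$$

We write $B_r(a)$ for a closed ball, $d_A(x)$ for the distance from $x$ to $A$, and $P_Ax$ for the set of points of $A$ nearest to $x$. Also $\mathcal L_f(\alpha)=\{x\in\mathcal H\mid f(x)\le\alpha\}$ and $\tau_+=\max\{\tau,0\}$. The data of the problem include a point $\bar x\in A$ and a number $m>0$ such that

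$$\|f'(x)\|\le m\quad\text{for all }x\in\mathcal L_f(\alpha),\qquad\text{where }\alpha=f(\bar x). \tag{4}$$

The *proximal normal cone* $N(A,x)$ consists of all $p$ such that $x\in P_A(x+\tau p)$ for some $\tau>0$. A point $x\in A$ is *stationary* if $-f'(x)\in N(A,x)$. By (2), every local minimizer of $f$ on $A$ is stationary. The set $A$ is *proximally smooth with constant* $R$ if $d_A$ is continuously differentiable on $\{0<d_A<R\}$.

**Proposition 1.1** ([10, Theorem 4.1], [13, Theorem 4.1]). *A closed set $A$ is proximally smooth with constant $R$ if and only if*

$$(p,y-x)\le\frac{\|p\|}{2R}\|y-x\|^2 \tag{5}$$

*for all $x,y\in A$ and $p\in N(A,x)$. In this case $P_A$ is single-valued and continuous on $\{d_A<R\}$.*

Balashov [2] proved that if $m/\varkappa$ is less than the constant of proximal smoothness, then (1) has one solution and the gradient projection algorithm converges to it geometrically. Barber and Ha [7] obtained a result of this kind with local concavity coefficients and restricted strong convexity. Later work derives linear convergence from error bounds, gradient domination or supporting conditions at a point [3, 4, 5]. These are sufficient conditions for particular methods. We ask where efficient global minimization really ends, and how much accuracy is lost past that point.

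The answer requires two geometric parameters. The constant of proximal smoothness of a manifold is limited both by its curvature and by its bottlenecks [1, Theorem 3.4], and the two limitations turn out to act differently.

**Definition 1.2.** Let $0<D\le2R$. A nonempty closed set $A$ belongs to the class $\mathcal S(R,D)$ if (5) holds for all $x,y\in A$ with $\|x-y\|<D$ and all $p\in N(A,x)$.

If $\|x-y\|\ge D$, then $(p,y-x)\le\|p\|\,\|y-x\|^2/D$. Hence every set in $\mathcal S(R,D)$ is proximally smooth with constant $D/2$, and $\mathcal S(R,2R)$ is exactly the class of proximally smooth sets with constant $R$. A union of such sets with mutual distances at least $D$ belongs to $\mathcal S(R,D)$. Proposition 1.3 below treats manifolds. Put

$$\rho=\min\Big\{R,\frac D{\sqrt2}\Big\},\qquad \nu(r)=\frac{D^2}{D^2-2r^2}\quad(0<r<\rho). \tag{6}$$

For $L>\varkappa$ put

$$\Delta=\max_{0\le p\le(m-\varkappa\rho)_+}\left(\frac{p(m-p)}\varkappa-\frac{p^2}{2(L-\varkappa)}\right), \tag{7}$$

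that is,

$$\Delta=\begin{cases}0,& m/\varkappa\le\rho,\\[4pt] \rho(m-\varkappa\rho)-\dfrac{(m-\varkappa\rho)^2}{2(L-\varkappa)},& \rho\le m/\varkappa\le(2-\varkappa/L)\rho,\\[10pt] \dfrac{m^2(L-\varkappa)}{2\varkappa(2L-\varkappa)},& m/\varkappa\ge(2-\varkappa/L)\rho.\end{cases}$$

An algorithm knows $\varkappa,L,m,R,D$ and $\bar x$. A *call* at a point $z$ returns either $f(z)$ and $f'(z)$, or an arbitrary point of $P_Az$ (or a report that $P_Az$ is empty). The algorithm must output a point $x\in A$, and its *error* is $f(x)-\inf_Af$. We prove the following for $A\in\mathcal S(R,D)$.

* If $m/\varkappa<\rho$, then $\mathcal L_f(\alpha)$ contains at most $\nu(m/\varkappa)$ stationary points. One of them solves (1), and all of them can be computed at a geometric rate (Theorem 3.5). The hypothesis of [2], which here reads $m/\varkappa<D/2$, is the case $\nu<2$.
* If $m/\varkappa\ge\rho$, $L>\varkappa$ and $\mathcal H=\mathbb R^n$, the same algorithm reaches the error $\Delta+\varepsilon$. The number of calls is polynomial in $1/\varepsilon$ and independent of $n$ (Theorem 4.2).
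* If $m/\varkappa>\rho$ and $L>\varkappa$, every fixed error below $\Delta$ costs exponentially many calls in $n$ in the worst case (Theorem 5.1).

For $D=2R$ this shows that Balashov's threshold is a barrier for every algorithm, and it gives the exact loss beyond that threshold. For $D<2R$, efficient global minimization extends past the point where uniqueness fails. To our knowledge, both the threshold $\rho$ and the formula for $\Delta$ are new.

We assume more than [2] in two respects. The gradient is Lipschitz continuous on the whole space, and some projections are requested outside $\{d_A<D/2\}$.

A *double normal* of a manifold is a nondegenerate chord orthogonal to the manifold at both ends. The next fact is a variant of [1, Theorem 3.4]. It explains Definition 1.2 and is not needed later.

**Proposition 1.3.** *Let $A\subset\mathbb R^n$ be a compact smooth submanifold without boundary. Suppose that its normal curvatures are at most $1/R$ and that it has no double normal shorter than $D\le2R$. Then $A\in\mathcal S(R,D)$.*

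**Proof.** A unit speed geodesic $g$ satisfies $\|g''\|\le1/R$. So $(g'(\tau),g'(\pi R/2))\ge\sin(\tau/R)$ on $[0,\pi R]$, and integration gives $\|g(\pi R)-g(0)\|\ge2R$.

Consider the compact set of pairs $(x,y)$ at intrinsic distance at least $\pi R$, possibly infinite. Suppose that the minimum of $\|x-y\|$ on this set is less than $D$. A minimizing pair then has intrinsic distance greater than $\pi R$. It is therefore a local minimizer on $A\times A$ and gives a double normal, a contradiction.

Thus any $x,y\in A$ with $\|x-y\|<D$ are joined by a geodesic $g$, $g(0)=x$, shorter than $\pi R$. For a unit vector $p\in N(A,x)$ put $b=x+Rp$ and $u=(\|g-b\|^2-R^2)/2$. Then $u(0)=u'(0)=0$ and $u''\ge1-\|g-b\|/R\ge-u/R^2$. Hence, for $\tau\le\pi R$,

$$u(\tau)=\int_0^\tau R\sin\frac{\tau-\sigma}R\,\Big(u''(\sigma)+\frac{u(\sigma)}{R^2}\Big)\,d\sigma\ge0.$$

So $\|y-b\|\ge R$, which is (5). $\square$

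In Sections 2–4 we assume $A\in\mathcal S(R,D)$. Since $\rho\le R$, adding two copies of (5) gives

$$(p-p',x-x')\ge-\frac{\|p\|+\|p'\|}{2\rho}\|x-x'\|^2 \tag{8}$$

for $p\in N(A,x)$, $p'\in N(A,x')$ and $\|x-x'\|<D$.

## 2. Stationary points and deflation

**Lemma 2.1.** *Let $0<r<\rho$.*

(1) *There are at most $\nu(r)$ stationary points $x$ with $\|f'(x)\|\le\varkappa r$.*

(2) *If $m/\varkappa<\rho$, then problem (1) has a solution.*

(3) *If $d_A(z)<\rho$, then $P_Az\ne\emptyset$.*

**Proof.** If two such stationary points satisfy $\|x-y\|<D$, then (2) and (8) give

$$\varkappa\|x-y\|^2\le(f'(x)-f'(y),x-y)\le\frac{\varkappa r}\rho\|x-y\|^2,$$

so $x=y$. All these points lie in $B_r(c)$. For $k$ distinct ones, Rankin's argument [14] gives

$$\frac{k(k-1)}2D^2\le\sum_{i<j}\|x_i-x_j\|^2\le k\sum_i\|x_i-c\|^2\le k^2r^2.$$

Hence $k\le\nu(r)$.

For the second assertion we adapt the argument of [2]. Take any $x_0\in A\cap\mathcal L_f(\alpha)$, and put $t=1/(2L)$ and $x_{k+1}=P_A(x_k-tf'(x_k))$. If $f(x_k)\le\alpha$, this projection exists because $tm<D/2$. Moreover,

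$$\|x_{k+1}-x_k+tf'(x_k)\|\le t\|f'(x_k)\|.$$

This implies $\|x_{k+1}-x_k\|\le2tm<D$ and, by (2), $f(x_{k+1})\le f(x_k)$. Now (8) and (3) yield

$$(1-tm/\rho)\|x_{k+2}-x_{k+1}\|\le(1-t\varkappa)\|x_{k+1}-x_k\|.$$

So the sequence converges. By continuity of $P_A$ its limit is stationary, and the value of $f$ there is at most $f(x_0)$. The best of the finitely many stationary points in $\mathcal L_f(\alpha)$ therefore solves (1).

The third assertion is the second one applied to $f(x)=\frac12\|x-z\|^2$. $\square$

The bound $\lfloor\nu(r)\rfloor$ is attained by the vertices of a regular simplex with edge $D$ and center $0$, with $f(x)=\frac\varkappa2\|x\|^2$. In coding theory the corresponding estimate is the Johnson bound for list decoding.

Counting the stationary points does not locate them, since a nearer part of $A$ may hide them from the metric projection. The following *deflation process* overcomes this. Given $z_0\in\mathcal H$ and $\sigma\in(0,\rho)$, put $K=\lfloor\nu(\sigma)\rfloor$ and

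$$a_j\in P_Az_j\quad(0\le j\le K-1),\qquad z_{j+1}=z_j+\frac{z_j-a_j}{\nu(\sigma)-j-1}\quad(0\le j\le K-2). \tag{9}$$

If $d_A(z_j)>\sigma$, the process stops and the index $j$ is discarded. Otherwise $a_j$ exists by Lemma 2.1. As in the geometric descent of [9], each step replaces an enclosing ball by a smaller one.

**Lemma 2.2.** *For every $a\in A\cap B_\sigma(z_0)$, process (9) reaches an index $j$ with*

$$\|a-z_j\|\le\sigma,\qquad\|a-a_j\|<D.$$

**Proof.** Write $l=\nu(\sigma)-j$. We show that, until the required index is reached,

$$\|a-z_j\|^2\le\frac{D^2}2\Big(1-\frac1l\Big). \tag{10}$$

The right side is at most $\sigma^2$, with equality for $j=0$. Assume (10). Then the process does not stop at $j$, and $\|a_j-z_j\|\le\|a-z_j\|$.

If $j=K-1$, then $l<2$, so $\|a-z_j\|<D/2$ and $\|a-a_j\|<D$. If $j<K-1$ and $\|a-a_j\|\ge D$, then

$$\begin{aligned}(l-1)\|a-z_{j+1}\|^2&=l\|a-z_j\|^2+\frac l{l-1}\|a_j-z_j\|^2-\|a-a_j\|^2\\&\le\frac{l^2}{l-1}\|a-z_j\|^2-D^2\le\frac{D^2}2(l-2).\end{aligned}$$

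This is (10) for $j+1$. $\square$

**Remark 2.3.** If distinct points of $A$ are at least $D$ apart, then (9) lists all of $A\cap B_\sigma(z_0)$ with at most $\lfloor\nu(\sigma)\rfloor$ projections. The regular simplex shows that this number cannot be reduced.

## 3. Relaxed gradient projection algorithm

Fix $0<r\le s<\rho$ and put

$$\gamma=1-\frac r\rho,\quad\omega=\frac\rho{\rho-s},\quad\eta=\frac\rho{6\omega},\quad t=\frac1{18L\omega},\quad h=t\varkappa r,\quad\lambda=t\varkappa\gamma. \tag{11}$$

Then $s+6\eta=\rho$, $\omega\ge1/\gamma$ and $h\le tL\rho=\eta/3$. Let $J$ be the least integer with $(1+2\eta/\rho)^{-J}\le\lambda/4$, so that $J=O(\omega\ln(2Q\omega))$. All constants in $O(\cdot)$ are absolute.

We call $(x,w)$ a *normal pair* if $x\in A$, $w-x\in N(A,x)$ and $\|w-x\|\le\rho$. The point $x$ need not be nearest to $w$. This lets the algorithm follow one part of $A$ while another part is closer.

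**Lemma 3.1.** *Let $(x,w)$ be a normal pair, $a\in A$, $\|x-a\|<D$ and $\|w-a\|<\rho$. Then*

$$\|w-x\|\le\|w-a\|,\qquad\|x-a\|\le\sqrt2\,\|w-a\|.$$

**Proof.** Put $d=\|w-x\|$ and $\sigma=\|w-a\|$. By (5),

$$\sigma^2=d^2-2(w-x,a-x)+\|x-a\|^2\ge d^2+(1-d/\rho)\|x-a\|^2.$$

Hence $d\le\sigma$ and $\|x-a\|^2\le\rho\,\frac{\sigma-d}{\rho-d}\,(\sigma+d)\le\sigma(\sigma+d)\le2\sigma^2$. $\square$

Since $\sqrt2\,\|w-a\|<D$, there is a gap in the possible values of $\|x-a\|$, and short steps cannot cross it. For a normal pair $(x,w)$ and a point $u$ with $\|x-u\|<\rho$, define

$$(x^0,w^0)=(x,w),\qquad x^{i+1}=P_A\Big(\frac{x^i+u}2\Big),\qquad w^{i+1}=u+x^i-x^{i+1}.$$

The midpoint is within $\|x^i-u\|/2$ of $A$. By induction, all the projections exist, $w^{i+1}-x^{i+1}\in N(A,x^{i+1})$, and

$$\max\big\{\|x^{i+1}-u\|,\ \|x^{i+1}-x^i\|,\ \|w^{i+1}-x^{i+1}\|\big\}\le\|x^i-u\|\le\|x-u\|. \tag{12}$$

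Thus $T_u(x,w):=(x^J,w^J)$ is again a normal pair.

**Lemma 3.2.** *Let $(x,w)$ be a normal pair, $a\in A$, $\|x-a\|<D$, $\|w-a\|\le\rho-3\eta$ and $\|u-w\|\le\eta$. Then $(x',w')=T_u(x,w)$ is defined, and*

$$\|x'-a\|<D,\qquad\|w'-u\|\le\frac\lambda4\|w-u\|.$$

**Proof.** Lemma 3.1 gives $\|w-x\|\le\rho-3\eta$, so $\|x-u\|\le\rho-2\eta$. By (12), the normals $p^i=w^i-x^i$ have length at most $\rho-2\eta$, and $\|x^{i+1}-x^i\|<D$. Substituting

$$p^{i+1}-p^i=u-w^i-2(x^{i+1}-x^i)$$

into (8), we obtain

$$\|w^{i+1}-u\|=\|x^{i+1}-x^i\|\le(1+2\eta/\rho)^{-1}\|w^i-u\|.$$

This proves the second inequality. It also shows that $\|x^{i+1}-x^i\|\le\eta$ and $\|w^i-a\|\le\rho-\eta$ for all $i$. If $\|x^i-a\|<D$, then Lemma 3.1 gives $\|x^{i+1}-a\|\le\sqrt2(\rho-\eta)+\eta<D$. The first inequality follows by induction. $\square$

The map $w\mapsto x$ can expand distances too much to be combined with a gradient step. We therefore move $w$ only part of the way towards $x$. For a normal pair $(x,w)$ put

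$$e=\frac{w-x}{\max\{h,\|w-x\|\}},\qquad d=\frac\rho{\rho-h}\big(\|w-x\|-h\big)_+,\qquad Y(x,w)=x+de. \tag{13}$$

Here $0\le d\le\rho$ and $\|e\|\le1$, with $\|e\|=1$ if $d>0$. Also

$$w=Y(x,w)+h(1-d/\rho)e. \tag{14}$$

Formula (13) is firm shrinkage [11] along a normal. The next lemma is a local form of the convexity property of the proximal hull [15, Example 1.44].

**Lemma 3.3.** *Let $(x_0,w_0)$ and $(x_1,w_1)$ be normal pairs with $\|x_0-x_1\|<D$, and let $y_i=Y(x_i,w_i)$. Then*

$$\|y_0-y_1\|\le\frac\rho{\rho-h}\|w_0-w_1\|.$$

**Proof.** Take $e_i,d_i$ from (13). Put $b_i=x_i+\rho e_i$, $\rho_i=\rho\|e_i\|$ and $\pi_i(y)=\rho_i^2-\|y-b_i\|^2$. Then $\pi_j(y_j)=\rho^2-(\rho-d_j)^2$.

By (5), $\|x_j-b_i\|\ge\rho_i$, so $\|y_j-b_i\|\ge(\rho_i-d_j)_+$. The function $\tau\mapsto\tau^2-(\tau-d_j)_+^2$ is nondecreasing for $\tau\ge0$. Hence $\pi_i(y_j)\le\pi_j(y_j)$, and

$$2(b_0-b_1,y_0-y_1)=\pi_0(y_0)-\pi_1(y_0)+\pi_1(y_1)-\pi_0(y_1)\ge0.$$

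By (14), $w_i=(1-h/\rho)y_i+(h/\rho)b_i$. Therefore $(w_0-w_1,y_0-y_1)\ge(1-h/\rho)\|y_0-y_1\|^2$. $\square$

The algorithm has four steps.

1. Starting from $\bar x$, iterate $z\mapsto z-f'(z)/L$ until $\|f'(z)\|\le\varkappa\eta$, and call the result $z_0$. Then $\|z_0-c\|\le\eta$. By (3), this takes $O\big(Q\ln(2+\frac m{\varkappa\eta})\big)$ calls.
2. Perform the deflation (9) with $\sigma=s+\eta$. Each resulting normal pair $(a_j,z_j)$ starts a separate *run*, consisting of steps 3 and 4.
3. Put $M=\lceil24\omega\rceil$ and $u_i=z_j+\frac iM(z_0-z_j)$. Apply $T_{u_1},\dots,T_{u_M}$ successively to $(a_j,z_j)$, and call the result $(x_0,w_0)$.
4. For $k=0,1,\dots$ put
$$y_k=Y(x_k,w_k),\qquad v_k=y_k-tf'(y_k),\qquad(x_{k+1},w_{k+1})=T_{v_k}(x_k,w_k).$$

A run is abandoned if it requires $T_u(x,w)$ with $\|x-u\|\ge\rho$. When $\|w_k-x_k\|\le h$ we have $y_k=x_k$, and step 4 is an inexact gradient projection step.

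Since $2(s+\eta)^2\le s^2+\rho^2\le s^2+D^2/2$, the number of runs is at most

$$\nu(s+\eta)\le2\nu(s)\le2\omega. \tag{15}$$

We call a normal pair $(a,w_*)$ *fixed* if $w_*=y_*-tf'(y_*)$, where $y_*=Y(a,w_*)=a+de$. By (14), this means

$$-f'(y_*)=\varkappa r(1-d/\rho)e. \tag{16}$$

The number $d$ is the *offset* of the pair. A stationary point $a$ with $\|f'(a)\|\le\varkappa r$ gives the fixed pair $(a,a-tf'(a))$ with offset $0$.

**Lemma 3.4.** *Let $(a,w_*)$ be a fixed pair whose offset satisfies $r+\gamma d\le s$. Then one of the runs is never abandoned and satisfies*

$$\|x_k-a\|\le2\omega\rho\,(1-\lambda/2)^k,\qquad k\ge0. \tag{17}$$

*For $\varepsilon\in(0,1)$, this run gives $f(x_k)\le f(a)+\varepsilon\varkappa\rho^2$ after*

$$O\Big(\frac{Q\omega^2}\gamma\,\ln(2Q\omega)\,\ln\frac{2Q\omega}\varepsilon\Big) \tag{18}$$

*calls.*

**Proof.** By (16), $\|y_*-c\|\le r(1-d/\rho)$. Hence

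$$\|a-c\|\le\|y_*-c\|+d\le r+\gamma d\le s. \tag{19}$$

So $\|a-z_0\|\le s+\eta$, and Lemma 2.2 gives an index $j$ with $\|a-z_j\|\le s+\eta$ and $\|a-a_j\|<D$. Consider its run.

The points $u_0,\dots,u_M$ lie in $B_{s+\eta}(a)$, and consecutive ones are at most $\eta/2$ apart. Suppose that the current pair in step 3 satisfies $\|x-a\|<D$ and $\|w-u_i\|\le\eta/2$. Then Lemma 3.2 applies with $u=u_{i+1}$ and gives the same inequalities for $i+1$. Consequently $\|x_0-a\|<D$ and $\|w_0-c\|\le2\eta$. Since $\|w_*-y_*\|\le h$, (19) gives

$$\|w_0-w_*\|+\|w_*-a\|\le s+2\eta+2h\le\rho-3\eta. \tag{20}$$

Now suppose that $\|x_k-a\|<D$ and $\|w_k-w_*\|\le\|w_0-w_*\|$. Then $\|w_k-a\|\le\rho-3\eta$ by (20). It follows that $\|y_k-c\|\le h+\|w_k-a\|+s\le2\rho$, and so

$$\|v_k-w_k\|\le h+2tL\rho\le\eta.$$

Thus Lemma 3.2 applies with $u=v_k$, and $\|x_{k+1}-a\|<D$. By (3) and Lemma 3.3,

$$\|v_k-w_*\|\le\frac{1-t\varkappa}{1-t\varkappa(1-\gamma)}\|w_k-w_*\|\le(1-\lambda)\|w_k-w_*\|.$$

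In particular $\|v_k-w_k\|\le2\|w_k-w_*\|$. Lemma 3.2 now gives

$$\|w_{k+1}-w_*\|\le\|v_k-w_*\|+\frac\lambda4\|v_k-w_k\|\le\Big(1-\frac\lambda2\Big)\|w_k-w_*\|,$$

which completes the induction.

By Lemma 3.1 and (20), the normals $w_k-x_k$ and $w_*-a$ have length at most $\rho-3\eta$. So (8) yields $(3\eta/\rho)\|x_k-a\|\le\|w_k-w_*\|$. Together with $\|w_0-w_*\|\le\rho$, this proves (17).

Finally, $\|f'(a)\|\le L\rho$ by (19). Hence $f(x_k)-f(a)\le2L\rho\|x_k-a\|$ once $\|x_k-a\|\le\rho$, and it suffices to have $4Q\omega(1-\lambda/2)^k\le\varepsilon$. The run makes $O((M+k)J)$ calls and $\lambda=\gamma/(18Q\omega)$, which gives (18). $\square$

**Theorem 3.5.** *Let $\mathcal H$ be a real Hilbert space, let $A\in\mathcal S(R,D)$, and let $f$ satisfy (2) and (4). Suppose that*

$$r:=\frac m\varkappa<\rho=\min\Big\{R,\frac D{\sqrt2}\Big\},$$

*and put $\gamma=1-r/\rho$. Then problem (1) has a solution, and $\mathcal L_f(\alpha)$ contains at most $\nu(r)$ stationary points. The algorithm with $s=r$ makes at most $2\nu(r)$ runs. For each of these stationary points $a$, one of the runs satisfies*

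$$\|x_k-a\|\le\frac{2\rho}\gamma\Big(1-\frac{\varkappa\gamma^2}{36L}\Big)^k,\qquad k\ge0.$$

*For $\varepsilon\in(0,1)$, the best of the final points of the runs has error at most $\varepsilon\varkappa\rho^2$ after a total of*

$$O\Big(\nu(r)\,\frac Q{\gamma^3}\,\ln\frac{2Q}\gamma\,\ln\frac{2Q}{\gamma\varepsilon}\Big)$$

*calls.*

**Proof.** Existence and the count follow from Lemma 2.1. Every stationary point in $\mathcal L_f(\alpha)$, including every solution, gives a fixed pair with offset $0$. Apply Lemma 3.4 and (15) with $\omega=1/\gamma$. $\square$

## 4. The error beyond the threshold

Assume $L>\varkappa$ and put $\Lambda=L-\varkappa$. When $m/\varkappa\ge\rho$, we also use fixed pairs with positive offset. To estimate the cost of returning from $y_*$ to the set, we introduce the nondecreasing function

$$\Phi(d)=\begin{cases}\varkappa(\rho d-d^2/2),&0\le d\le\rho,\\ \varkappa d^2/2,&d\ge\rho.\end{cases}$$

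**Lemma 4.1.** *Let $y\in\mathcal L_f(\alpha)$, $a\in\mathcal H$ and $d=\|a-y\|$. If $\|f'(y)\|\le\varkappa(\rho-d)_+$, then*

$$\min\{f(a),\alpha\}\le f(y)+\Phi(d)+\Delta.$$

**Proof.** We may assume $d>0$. Put $g(\sigma)=f(y+\sigma(a-y)/d)$, and let $\tau$ be the largest number in $[0,d]$ with $g(\tau)\le\alpha$. Then $g(\tau)=\min\{f(a),\alpha\}$, and $g'(\tau)\le m$ by (4).

The function $\psi(\sigma)=g'(\sigma)-g'(0)-\varkappa\sigma$ vanishes at $0$, is nondecreasing and is $\Lambda$-Lipschitz. Put $p=\psi(\tau)\le\Lambda\tau$. Integrating the inequality $\psi(\sigma)\le\min\{p,\Lambda\sigma\}$ over $[0,\tau]$, we get

$$g(\tau)-g(0)\le g'(\tau)\tau-\frac{\varkappa\tau^2}2-\frac{p^2}{2\Lambda}.$$

Let $\delta=\max\{\tau,\rho\}$ and $q=(g'(\tau)-\varkappa\delta)_+$. The hypothesis on $f'(y)$ gives $g'(0)+\varkappa\tau\le\varkappa\delta$, so $q\le p$. Since $\varkappa\delta\tau-\varkappa\tau^2/2=\Phi(\tau)\le\Phi(d)$, we obtain

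$$g(\tau)-g(0)\le\Phi(d)+q\delta-\frac{q^2}{2\Lambda}.$$

If $q=0$, the lemma follows. If $q>0$, then $\rho\le\delta\le(m-q)/\varkappa$, and $q\delta-q^2/(2\Lambda)\le\Delta$ by (7). $\square$

**Theorem 4.2.** *Let $\mathcal H=\mathbb R^n$, let $A\in\mathcal S(R,D)$, and let $f$ satisfy (2) and (4) with $L>\varkappa$ and $m/\varkappa\ge\rho$. For every $\gamma\in(0,1)$, a deterministic algorithm finds $x\in A$ with*

$$f(x)\le\min_Af+\Delta+2\gamma m\rho$$

*using*

$$O\Big(\frac Q{\gamma^7}\ln^2\frac{2Q}\gamma+Q\ln\frac m{\varkappa\rho}\Big)$$

*calls.*

**Proof.** Use the algorithm of Section 3 with $r=(1-\gamma)\rho$ and $s=(1+\gamma)r$, so that $\omega=\gamma^{-2}$. Continue each run for the number of steps required by Lemma 3.4 with $\varepsilon=\gamma$. Output the best point among $\bar x$, a point $a_0\in P_Az_0$, and the final points of the runs. The number of calls follows from (15), (18) and the cost of step 1.

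Put $f^*=\min_Af$ and $\varphi(d)=(1-\gamma)\Phi(\min\{d,\rho\})$. The continuous coercive function $f+\varphi\circ d_A$ has a minimizer $y$. With $d=d_A(y)$ we have

$$f(y)+\varphi(d)\le f^*\le\alpha. \tag{21}$$

*Case 1: $d<r$.* Take $a\in P_Ay$. Since $\varphi$ is nondecreasing, $y$ also minimizes $f+\varphi(\|\cdot-a\|)$. If $d>0$, differentiation gives (16) with $y_*=y$ and $e=(y-a)/d\in N(A,a)$. If $d=0$, then $a$ solves (1), so it is stationary, and $\|f'(a)\|\le\varphi'(0)=\varkappa r$.

In both situations $(a,y-tf'(y))$ is a fixed pair with offset $d$, and $r+\gamma d\le s$. Also $\|f'(y)\|\le\varkappa(\rho-d)$. Lemma 4.1 and (21) give

$$\min\{f(a),\alpha\}\le f^*+\gamma\Phi(d)+\Delta\le f^*+\Delta+\tfrac12\gamma\varkappa\rho^2.$$

By Lemma 3.4, some run ends with a value at most $f(a)+\gamma\varkappa\rho^2$. Since $f(\bar x)=\alpha$ and $\varkappa\rho\le m$, the assertion follows.

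*Case 2: $d\ge r$.* Put $\beta=\max\{r,d_A(c)\}$. Then $\beta\le m/\varkappa$, because $\|\bar x-c\|\le m/\varkappa$. We have $\varphi(d)\ge\varphi(r)\ge\varkappa r^2/2$. So (21) and (2) give

$$f^*\ge f(c)+\frac{\varkappa\beta^2}2.$$

Furthermore, $\|a_0-c\|\le d_A(c)+2\eta\le\beta+\gamma\rho$, and $\beta+\gamma\rho\ge\rho$. Lemma 4.1, applied to the points $c$ and $a_0$, yields

$$\min\{f(a_0),\alpha\}\le f(c)+\frac\varkappa2(\beta+\gamma\rho)^2+\Delta\le f^*+\Delta+\tfrac32\gamma m\rho.\qquad\square$$

## 5. Lower bound

We hide the solution in one of many almost orthogonal directions. This device is classical in oracle complexity and in norm maximization [8, 12]. The work here is to preserve the constants $\varkappa$, $L$ and $m$ while producing a gap arbitrarily close to $\Delta$.

**Theorem 5.1.** *Let $L>\varkappa$, $m/\varkappa>\rho$ and $0<\Delta'<\Delta$. There is $\theta>0$, depending only on $\varkappa,L,m,R,D,\Delta'$, such that for every $n\ge2$ there exist a compact set $A\subset\mathbb R^n$ of class $\mathcal S(R,D)$ and a point $\bar x\in A$ with the following property. For every randomized algorithm that knows $A$ and makes at most $T$ calls, there is a function $f$ satisfying (2) and (4) on which the probability of an error at most $\Delta'$ does not exceed*

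$$\frac{4(T+1)}{\theta^2}\,e^{-n\theta^4/8}.$$

**Proof.** The quadratic function in (7) increases up to $p_0=m\Lambda/(2\Lambda+\varkappa)$. Choose $0<p<\min\{p_0,m-\varkappa\rho\}$ at which it exceeds $\Delta'$, and put $\delta=(m-p)/\varkappa$. Then $\delta>\rho$ and $p<\Lambda\delta$. Choose $\theta\in(0,1)$ so small that

$$p\le(1-\theta)\Lambda\delta,\qquad G:=(1-\theta)p\delta-\frac{p^2}{2\Lambda}>\Delta'.$$

If $\delta<R$, then $\delta>D/\sqrt2$, and we also require $(2-\theta^2)\delta^2\ge D^2$.

*The set.* Let $U$ be a maximal set of unit vectors whose pairwise inner products are at most $\theta^2/2$. The caps $\{v\mid(v,u)\ge\theta^2/2\}$, $u\in U$, cover the unit sphere. Each has normalized measure at most $e^{-n\theta^4/8}$ [6, Lemma 2.2]. Hence $|U|\ge e^{n\theta^4/8}$, and in particular $|U|\ge2$.

If $\delta\ge R$, let $A$ be the sphere of radius $\delta$ about $0$. Otherwise let $A=\delta U$, whose points are at least $D$ apart. In both cases $A\in\mathcal S(R,D)$. Fix $\bar u\in U$, and put $\bar x=\delta\bar u$ and $\alpha=\varkappa\delta^2/2+G$.

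*The functions.* For $u\in U\cup\{0\}$ define

$$\psi_u(q)=\delta\max\{\theta\|q\|,(q,u)\}+\frac{\|q\|^2}{2\Lambda},\qquad C_u=\big\{q\ \big|\ \|q\|^2+2\varkappa(\alpha+\psi_u(q))\le m^2\big\},$$

$$f_u(x)=\frac\varkappa2\|x\|^2+\max_{q\in C_u}\big((q,x)-\psi_u(q)\big).$$

For $\|q\|=p$ we have $\psi_0(q)=p\delta-G$. Since $p+\varkappa\delta=m$, it follows that $C_0=B_p(0)$. Each $C_u$ is convex and compact, with $0\in C_u\subset C_0$, and $\psi_u\ge\psi_0$.

The maximum in the definition of $f_u$ is the conjugate of a $(1/\Lambda)$-strongly convex function. It is therefore convex with $\Lambda$-Lipschitz gradient, and this gradient is the maximizing vector $q$. Thus $f_u$ is $\varkappa$-strongly convex with $L$-Lipschitz gradient. Moreover,

$$\|f_u'(x)\|^2=\|\varkappa x+q\|^2=\|q\|^2+2\varkappa\big(f_u(x)+\psi_u(q)\big)\le m^2+2\varkappa\big(f_u(x)-\alpha\big).$$

So $\|f_u'\|\le m$ on $\mathcal L_{f_u}(\alpha)$.

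For $u=0$ the maximizing vector is a nonnegative multiple of $x$. When $\|x\|=\delta$, it has length $p$, because $p\le(1-\theta)\Lambda\delta$. Therefore $f_0=\alpha$ on $A$. For $u\in U$, on the other hand, $f_u(\delta u)=\varkappa\delta^2/2=\alpha-G$.

Say that $x$ *detects* $u\in U$ if $(x,u)>\theta\|x\|$. If $x$ does not detect $u$, the maximizing vector $q$ for $f_0(x)$ satisfies $\psi_u(q)=\psi_0(q)$. It then belongs to $C_u$ and is also the maximizing vector for $f_u(x)$. Hence

$$f_u(x)=f_0(x),\qquad f_u'(x)=f_0'(x). \tag{22}$$

In particular, for $u\in U\setminus\{\bar u\}$ we have $f_u(\bar x)=\alpha$, so $f_u$ satisfies (4).

*Counting.* If a point detects $k\ge1$ vectors $u_1,\dots,u_k$, then

$$k^2\theta^2<\Big\|\sum_iu_i\Big\|^2\le k+\frac{k^2\theta^2}2,$$

so $k<2/\theta^2$.

Fix the random choices of the algorithm and run it on $f_0$. Its query points and its output together detect fewer than $2(T+1)/\theta^2$ vectors. For any other $u\in U\setminus\{\bar u\}$, (22) shows that the run on $f_u$ is identical. Its output then has value $\alpha$, and hence error at least $G>\Delta'$.

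For $u$ uniformly distributed in $U\setminus\{\bar u\}$, the probability of an error at most $\Delta'$ is thus at most

$$\frac{2(T+1)}{\theta^2(|U|-1)}\le\frac{4(T+1)}{\theta^2}e^{-n\theta^4/8}. \tag{23}$$

The same bound therefore holds for some fixed $u$. $\square$

**Corollary 5.2.** *Fix $L>\varkappa>0$, $m>0$ and $0<D\le2R$. Let $E_n(T)$ be the infimum, over randomized algorithms with at most $T$ calls, of the worst expected error on problems in $\mathbb R^n$ that satisfy (2), (4) and $A\in\mathcal S(R,D)$. Then*

$$\lim_{T\to\infty}\ \sup_nE_n(T)=\Delta.$$

**Proof.** The upper bound follows from Theorems 3.5 and 4.2. If $\Delta>0$, the lower bound follows from Theorem 5.1 by letting $n\to\infty$ and then $\Delta'\to\Delta$. $\square$

**Remark 5.3.** For $L>\varkappa$, a number of calls of order $\nu(r)$ is necessary for high accuracy in Theorem 3.5. Let $2\le k<\nu(r)$. In the proof above, take for $U$ the $k$ vertices of a regular simplex inscribed in the unit sphere, and put

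$$\delta=D\sqrt{\frac{k-1}{2k}}<r,\qquad A=\delta U,\qquad\theta=\frac12,\qquad p=\min\Big\{m-\varkappa\delta,\frac{\Lambda\delta}2\Big\}.$$

Replace $m$ by $\varkappa\delta+p\le m$. Then $G>0$, and the left side of (23) shows that reaching an error below $G$ with probability $1/2$ requires $T+1\ge(k-1)/16$. We do not claim that the powers of $Q$ and $1/\gamma$ in Theorems 3.5 and 4.2 are optimal.

**Remark 5.4.** For $m/\varkappa\ge(2-\varkappa/L)\rho$ the number $\Delta$ does not depend on $R$ or $D$. Lemma 4.1 remains valid with $\rho=0$. Applied with $y=c$, it shows that the better of $\bar x$ and a point of $P_Ac$ has error at most this number for every closed $A\subset\mathbb R^n$. In this range, therefore, proximal smoothness does not improve the worst-case dimension-free error.
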